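# Towards a Short Proof of Translation Identifiability: A Twin-Region Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised domain translation (UDT) learns a correspondence between two data domains from unpaired samples. Shrestha and Fu (2024) showed that matching several sufficiently diverse conditional distributions identifies the true translation. They also bounded the error by $2rL$ when diversity fails only on sets of diameter at most $r$ and the true translation is $L$-Lipschitz. Their proofs use the optimality theorem for adversarial training, a reduction to measure-preserving automorphisms, and an analysis of the set of points that such an automorphism moves. This note dispenses with all three. A two-valued discriminator shows that the learned and true maps send each connected open set to two sets with equal conditional probabilities. Each theorem then follows in one paragraph, with its original constants. Examples show that the error bound is sharp and clarify hypotheses that the original proofs use tacitly.

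## 1 Introduction

UDT seeks a map that changes the appearance of a sample and keeps its content, without seeing matched pairs. CycleGAN (Zhu et al., 2017) looks for an invertible map that carries one data distribution to the other. This does not determine the map, since composing a solution with a *measure-preserving automorphism* (MPA) gives another solution (Moriakov et al., 2020).

Shrestha and Fu (2024), cited below as SF, proposed the `DIMENSION` loss, which matches several pairs of conditional distributions at once. Their Theorem 1 gives exact identifiability under a *sufficiently diverse condition* (SDC). Their Theorem 2 is its quantitative form.

**Challenge - An Indirect Route to Identifiability.** SF first apply the theorem of Goodfellow et al. (2014) to obtain distribution matching. They then turn a solution into an MPA, exclude non-trivial MPAs, and transfer the conclusion to the other domain. The quantitative form takes two more lemmas. One shows that an MPA preserves each component of the closure of its set of moved points. The other grows a set inside such a component until it nearly touches its own image.

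**Contributions.** We compare the learned and true maps directly.

- **Exact Identifiability from First Principles.** One scalar inequality extracts all that is needed from the loss, and one limit finishes the proof. No optimal discriminator, divergence or MPA appears.
- **Robust Identifiability by an Open-and-Closed Argument.** One component of one sublevel set replaces both of the additional lemmas. This is the larger saving. It also bounds the error of the reverse translation by $2r$, with no Lipschitz assumption.

**Notation.** Open sets and closures are relative to the domain in question. A *region* is a non-empty, connected, open set. We write $\|\cdot\|$ for the Euclidean norm, $\mathrm{dia}$ for diameter, $\mathrm{cl}$ for closure, and $g_\#P$ for the push-forward of a Borel measure $P$.

## 2 Preliminaries

Let $x\in\mathcal X\subseteq\mathbb R^{D_x}$ and $y\in\mathcal Y\subseteq\mathbb R^{D_y}$ be random vectors. The model is that of SF.

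**Assumption 1.** There are continuous, mutually inverse maps $f^\star:\mathcal Y\to\mathcal X$ and $g^\star:\mathcal X\to\mathcal Y$ with $y=g^\star(x)$.

**Diversified Distribution Matching.** An auxiliary variable $u$ takes the values $u_1,\dots,u_I$ with probabilities $w_i>0$, where $I\ge2$. Let $P_i$ and $Q_i$ be the laws of $x$ and $y$ given $u=u_i$, so that $Q_i=g^\star_\#P_i$. Put

$$G(\mu,\nu;d)=\mathbb E_\mu\log(2d)+\mathbb E_\nu\log(2-2d),$$

$$\mathcal L_{\rm cyc}(f,g)=\mathbb E\|f(g(x))-x\|_1+\mathbb E\|g(f(y))-y\|_1 .$$

For $\lambda>0$, an *optimal solution* $(\hat f,\hat g)$ of `DIMENSION` is a minimizer of

$$V(f,g)=\sup_{\{d_x^{(i)},d_y^{(i)}\}}\sum_{i=1}^I w_i\Big[G(Q_i,g_\#P_i;d_y^{(i)})+G(P_i,f_\#Q_i;d_x^{(i)})\Big]+\lambda\mathcal L_{\rm cyc}(f,g). \tag{1}$$

The discriminators range over measurable functions with values in $[0,1]$. The factors of $2$ in $G$ only shift the loss of SF by a constant.

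**Regularity Conditions.** The proofs in SF use some regularity that their theorem statements do not list. We make it explicit.

**Assumption 2.**

- (a) The minimization in (1) is over continuous $f:\mathcal Y\to\mathcal X$ and $g:\mathcal X\to\mathcal Y$.
- (b) $\mathcal X$ is locally connected: each point lies in arbitrarily small regions.
- (c) Each non-empty open subset of $\mathcal X$ has positive probability.

Appendix C.1 of SF uses (a) when it treats $f^\star\circ\hat g$ as continuous, and (b) when it chooses a small connected neighborhood of an arbitrary point. We use (c) only to turn almost-everywhere inverses into exact inverses. SF take exact invertibility for granted, and a reader who does the same may delete (c). Appendix D shows that Theorem 1 needs neither.

## 3 Identifiable UDT via Twin Regions

**Intuition - One Region, Two Images.** Send a region of $\mathcal Y$ into $\mathcal X$ by both $\hat f$ and $f^\star$. No $P_i$ can tell the two images apart. Diversity then forces the images to overlap, however small the region is, so the two maps must agree.

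**Definition 1 (Twins).** Regions $A,B\subseteq\mathcal X$ are *twins* if $P_i[A]=P_i[B]$ for every $i$.

**Lemma 1.** *Under Assumptions 1 and 2, let $(\hat f,\hat g)$ be an optimal solution. Then $\hat f=\hat g^{-1}$, and $\hat f(U)$ and $f^\star(U)$ are twins for every region $U\subseteq\mathcal Y$.*

**Identifiability Characterization.** The following condition is due to SF.

**Definition 2 (SDC).** A family of measures on $\mathcal X$ satisfies the SDC if any two disjoint regions receive different masses from some member of the family.

Thus $\{P_i\}_{i=1}^I$ satisfies the SDC exactly when twins always intersect. As in SF, the probability bounds below regard the conditional distributions as random.

**Theorem 1 (Identifiability).** *Let Assumptions 1 and 2 hold. If $\{P_i\}_{i=1}^I$ satisfies the SDC, every optimal solution has*

$$\hat f=f^\star,\qquad \hat g=g^\star. \tag{2}$$

*For $i<j$, let $\mathsf E_{ij}$ be the event that $\{P_i,P_j\}$ fails the SDC. If these events are independent and each has probability at most $\rho$, then (2) holds for every optimal solution with probability at least $1-\rho^{\binom I2}$.*

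SF invoke independence in step (b) of their proof, although their statement omits it. Section 5 shows that the probability bound is false without it.

**Towards Robust Identifiability.** SF also allow diversity to fail on small sets.

**Definition 3 ($r$-SDC).** Let $M_{ij}$ be the supremum of $\max\{\mathrm{dia}(A),\mathrm{dia}(B)\}$ over disjoint regions with $P_i[A]=P_i[B]$ and $P_j[A]=P_j[B]$, where $\sup\emptyset=0$. The pair $\{P_i,P_j\}$ satisfies the $r$-SDC if $M_{ij}\le r$.

**Theorem 2 (Robust Identifiability).** *Let Assumptions 1 and 2 hold, with $\mathcal X$ connected and $g^\star$ $L$-Lipschitz, and let $r\ge0$. If some pair satisfies the $r$-SDC, every optimal solution has*

$$\|\hat f(y)-f^\star(y)\|\le 2r,\qquad \|\hat g(x)-g^\star(x)\|\le 2rL\qquad\text{for all }y\in\mathcal Y,\ x\in\mathcal X. \tag{3}$$

*The first bound does not require the Lipschitz hypothesis. If the events $\{M_{ij}>r\}$, $i<j$, are independent and each has probability at most $\gamma$, then (3) holds for every optimal solution with probability at least $1-\gamma^{\binom I2}$.*

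Appendix C.2 of SF uses the same independence. It also assumes that a component of the closure of the moved set has a boundary point adjacent to unmoved points of $\mathcal X$. Connectedness plays that role here, and Section 5 shows that it cannot simply be dropped.

For $\hat f$, SF obtain the bound $2rL$ when $f^\star$ is also $L$-Lipschitz. Two mutually inverse $L$-Lipschitz maps have $L\ge1$ unless the domains are single points, so (3) includes that bound.

## 4 Related Works

Galanti et al. (2018) and Moriakov et al. (2020) traced the ambiguity of distribution matching to maps that preserve the data distribution. The loss, both diversity conditions and both theorems above are due to SF. So is the idea of testing the SDC on a small neighborhood, which our proof of Theorem 1 retains in direct form. Lemma 1 replaces their appeal to Goodfellow et al. (2014) by a standard first-variation argument. The open-and-closed step in Theorem 2 is a classical device, akin to boundary bumping in continuum theory (Nadler, 1992). Our contribution there is the choice of the set to which it is applied.

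Shrestha and Fu (2025) quote the deterministic form of Theorem 1 and realize the criterion by flow matching. Shrestha et al. (2026) obtain identifiability from Jacobian sparsity and one paired sample. Botvinick-Greenhouse and Yang (2026) use density ratios and Whitney's embedding theorem to recover a diffeomorphism of compact $d$-manifolds from more than $2d+1$ generic positive $C^1$ densities. The last two results have different hypotheses. We know of no earlier proof of Theorems 1 and 2 other than that of SF.

## 5 Analytical Validation

Four examples test the constants and hypotheses. In each, a reflection $h$ preserves every $P_i$. The pair $(h\circ f^\star,\,g^\star\circ h)$ is then optimal: it has $V\le0$ by (4) below, while discriminators equal to $1/2$ show that $V\ge0$ always. Except in the first example, $\mathcal Y=\mathcal X$ and $g^\star$ is the identity.

**Sharpness.** Let every $P_i$ be uniform on $\mathcal X=[-1,1]$, with $g^\star(x)=Lx$ and $h(x)=-x$. Disjoint intervals of equal length have length at most $1$, so the $1$-SDC holds. The errors at the endpoints are $2$ and $2L$, attaining both bounds in (3).

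**Independence.** Let $\mathcal X=\mathbb R$, $I\ge3$ and $P_i=\mathcal N(m_i,1)$, where the $m_i$ are independent fair bits. If $m_i\ne m_j$, the density ratio is strictly monotone. Hence $P_i[A]/P_j[A]$ takes different values on disjoint intervals, and the pair satisfies the SDC. If $m_i=m_j$, two half-lines violate it. The events $\mathsf E_{ij}$ therefore have probability $1/2$ and are pairwise independent. Yet all the means coincide with probability $2^{1-I}>2^{-\binom I2}$, and reflection about the common mean then defeats (2).

**Local Connectedness.** Let $C$ be the middle-thirds Cantor set built on $[-1,1]$, and let $\mathcal X=\{(tc,t):c\in C,\ 0\le t\le1\}$ be the Cantor fan. Let every $P_i$ be the image of the product of Cantor measure and uniform measure. A connected set avoiding the origin lies in one segment, which has empty interior in $\mathcal X$. All regions therefore contain the origin, so the SDC holds and $M_{ij}=0$. The reflection $c\mapsto-c$ defeats (2) and (3).

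**Connectedness.** Let every $P_i$ be uniform on $\mathcal X=[-3,-2]\cup[2,3]$. The $1$-SDC holds, but $h(x)=-x$ produces an error of $6$.

## 6 Conclusion

Exact and robust identifiability both follow from the fact that the learned and true images of a region are twins. Shrinking the region gives the first. Choosing it maximal, with its images confined to two disjoint balls, gives the second.

**Limitations.** The proofs inherit the scope of the original theorems, which concern global optima of the population loss. The pairwise SDC is also demanding. Suppose that $D_x\ge2$, that $\mathcal X$ contains an open ball of $\mathbb R^{D_x}$, and that $P_i,P_j$ have Lebesgue densities. Any two finite measures with densities on $\mathbb R^{D_x}$ are bisected by a common hyperplane (Stone and Tukey, 1942). Applied to the restrictions of $P_i,P_j$ to the ball, this gives two regions that violate the SDC; if both restrictions vanish, any central cut does so. In that setting the probability bound of Theorem 1 applies only with $\rho=1$. Our proofs make no use of this observation.

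---

# Supplementary Material

## A Preliminaries

Since $g^\star$ is a homeomorphism and $y=g^\star(x)$, Assumptions 2(b) and 2(c) also hold for $\mathcal Y$. Likewise, $\mathcal Y$ is connected whenever $\mathcal X$ is.

The proof of Theorem 2 uses two textbook facts (Munkres, 2000, §§23 and 25). The closure of a connected set is connected. In a locally connected space, each component of an open set is open.

## B Proof of Lemma 1

For every probability measure $\mu$ and discriminator $d$,

$$G(\mu,\mu;d)=\mathbb E_\mu\log\big(4d(1-d)\big)\le0. \tag{4}$$

Hence $V(\hat f,\hat g)\le V(f^\star,g^\star)\le0$.

Fix $i$ and an open set $U\subseteq\mathcal Y$. Put $p=Q_i[U]$ and $q=(\hat g_\#P_i)[U]$. For $|t|<1$, choose $d_y^{(i)}=(1+t\mathbf 1_U)/2$ and set every other discriminator to $1/2$. Then (1) gives

$$w_i\big[p\log(1+t)+q\log(1-t)\big]+\lambda\mathcal L_{\rm cyc}(\hat f,\hat g)\le0. \tag{5}$$

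Taking $t=0$ gives $\mathcal L_{\rm cyc}(\hat f,\hat g)=0$. The left side of (5) is therefore maximal at $t=0$, so its derivative there, $w_i(p-q)$, vanishes.

Since $\mathcal L_{\rm cyc}(\hat f,\hat g)=0$, the open sets $\{x:\hat f(\hat g(x))\ne x\}$ and $\{y:\hat g(\hat f(y))\ne y\}$ are null. By Assumption 2(c) they are empty. Thus $\hat f=\hat g^{-1}$ is a homeomorphism, and

$$P_i[\hat f(U)]=q=p=P_i[f^\star(U)].$$

Homeomorphisms send regions to regions, which completes the proof. $\square$

## C Proof of Theorems

### C.1 Proof of Theorem 1

Assume the SDC. Fix $y\in\mathcal Y$ and regions $U_n\ni y$ with $\mathrm{dia}(U_n)\to0$. By Lemma 1, $\hat f(U_n)$ and $f^\star(U_n)$ are twins, so they intersect:

$$\hat f(a_n)=f^\star(b_n)\quad\text{for some }a_n,b_n\in U_n.$$

Letting $n\to\infty$ gives $\hat f(y)=f^\star(y)$. Thus $\hat f=f^\star$, and their inverses $\hat g$ and $g^\star$ agree too.

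The family satisfies the SDC as soon as one of its pairs does. Hence (2) can fail only on $\bigcap_{i<j}\mathsf E_{ij}$, which by independence has probability at most $\rho^{\binom I2}$. $\square$

### C.2 Proof of Theorem 2

**Proof Idea:** Confine the two images of a region to disjoint balls of radius greater than $r$. The images are then too small to reach the boundaries of the balls, so nothing stops the region from filling the whole domain.

**Proof.** Assume that some $M_{ij}\le r$, so that disjoint twins have diameter at most $r$. Suppose that $\|\hat f(y)-f^\star(y)\|=2s$ for some $y$ and some $s>r$. Define the continuous function

$$\varphi(z)=\max\big\{\|\hat f(z)-\hat f(y)\|,\ \|f^\star(z)-f^\star(y)\|\big\},\qquad z\in\mathcal Y,$$

and let $U$ be the component of the open set $\{\varphi<s\}$ that contains $y$. By local connectedness, $U$ is a region. The twins $\hat f(U)$ and $f^\star(U)$ lie in the open balls of radius $s$ about $\hat f(y)$ and $f^\star(y)$, so they are disjoint. Both therefore have diameter at most $r$. This gives $\varphi\le r$ on $U$, and by continuity on $\mathrm{cl}(U)$. Now $\mathrm{cl}(U)$ is a connected subset of $\{\varphi<s\}$, so maximality gives $\mathrm{cl}(U)=U$. Since $U$ is open and closed and $\mathcal Y$ is connected, $U=\mathcal Y$. Both twins then equal $\mathcal X$, contradicting their disjointness. This proves the first bound in (3).

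For the second, take $x\in\mathcal X$ and put $y=\hat g(x)$, so that $x=\hat f(y)$. Then

$$\|\hat g(x)-g^\star(x)\|=\|g^\star(f^\star(y))-g^\star(\hat f(y))\|\le 2rL.$$

Finally, (3) can fail only on $\bigcap_{i<j}\{M_{ij}>r\}$, which by independence has probability at most $\gamma^{\binom I2}$. $\square$

## D Additional Remark: Domains Larger than the Support

Without Assumption 2(c), Theorem 1 remains true with (2) holding almost everywhere, which is the form stated by SF.

Assume the SDC. A null open subset of $\mathcal X$ has at most one point, since otherwise it contains two disjoint regions of mass zero. The same holds in $\mathcal Y$, by applying $f^\star$. Inequality (5) did not use (c), so we still have $p=q$ and $\mathcal L_{\rm cyc}(\hat f,\hat g)=0$. Hence the sets

$$\mathcal X'=\{x:\hat f(\hat g(x))=x\},\qquad \mathcal Y'=\{y:\hat g(\hat f(y))=y\}$$

have full measure and each omit at most one point. In particular, they are open.

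The map $\hat f$ restricts to a homeomorphism $\mathcal Y'\to\mathcal X'$ with inverse $\hat g$. For a region $U\subseteq\mathcal Y'$, the set $\hat f(U)=\{x\in\mathcal X':\hat g(x)\in U\}$ is thus a region, and it is a twin of $f^\star(U)$ because $p=q$. The argument of Appendix C.1 gives $\hat f=f^\star$ on $\mathcal Y'$, and therefore $\hat g=g^\star$ on $\mathcal X'$. The probability bound is unchanged. $\square$
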